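# Locally adaptive knot meshes for the call-option price surface: sharp gains over tensor products and the cost of no-arbitrage constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fengler and Hin (2015) estimate the call-option price surface by a tensor-product B-spline and propose locally adaptive knot meshes for further study. We determine how much such meshes can gain. Consider all arbitrage-free surfaces on a bounded rectangle, with no smoothness assumed, and fix the spline degrees. In the worst case, $L_2$-accuracy $\varepsilon$ requires order $\varepsilon^{-28/15}$ tensor-product coefficients, even with optimal knots, against order $\varepsilon^{-3/2}$ cells of a locally adaptive mesh. We find the sharp exponents in every $L_q$, $1\le q\le\infty$. We then study individual surfaces in the uniform norm. For splines linear in time-to-maturity, any unconstrained approximation on $N$ rectangles can be replaced by a continuous arbitrage-free one on $O(N)$ rectangles, with at most 27 times the error. If both degrees are at least two, no bound in terms of $N$ exists. For bounded prices, the positive result yields an oracle inequality for an arbitrage-free estimator.

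*JEL classification:* C14, C58, G13

*Keywords:* Free knots; Locally refined splines; Lower bounds; No-arbitrage constraints; Shape-preserving approximation

## 1. Introduction

A spline summarizes a surface of option prices by a small number of coefficients. To be usable for pricing, the summary must be convex in the strike and nondecreasing in time-to-maturity. Fengler and Hin (2015), henceforth FH, achieve this with a tensor-product (TP) B-spline and linear conditions on its control net. A tensor product, however, uses the same strike knots at every expiry. In their Section 6.2.2, FH name this as a possible source of oscillations and leave locally adaptive meshes to future research.

This paper answers two questions raised by that proposal. The first is how much a locally adaptive mesh can save relative to a TP mesh with ideally placed knots. Over all arbitrage-free surfaces on a bounded rectangle, and for fixed degrees, we show that the worst-case sizes needed for $L_q$-accuracy $\varepsilon$ are of exact order

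$$
\varepsilon^{-\frac{q}{q+1}-\frac{3q}{2q+1}}\quad\text{(tensor product)},\qquad \varepsilon^{-3/2}\quad\text{(locally adaptive)}.
$$

The second question is whether the saving survives the constraints for each individual surface. This is not evident, because the constraints couple distant cells. Inserting a strike knot lowers a convex interpolant and may create calendar arbitrage. Using different maturity knots at neighboring strikes may create butterfly arbitrage. Repairing such violations could spread every knot line across the domain.

We prove that, in the uniform norm, the constraints cost only a constant factor if the pieces are linear in maturity, whatever their strike degree. If both degrees are at least two, the cost is unbounded. The degrees $(5,1)$ of FH's density simulations and the degrees $(5,3)$ of their empirical study thus lie on opposite sides of the divide.

The closest results are univariate. Petrov (1996) and Leviatan and Shadrin (1997) show that free-knot approximation of a monotone or convex function can preserve the shape at a constant-factor cost. Kopotun and Shadrin (2003) extend this to $k$-monotone functions. We know of no earlier counterpart for bivariate meshes. The literature on locally refined splines concentrates on bases and dimensions; see Dokken et al. (2013) and Manni et al. (2026). In finance, Buehler et al. (2026) allow expiry-specific strike grids, van den Berg (2026) interpolates mixtures at a cost additive in the expiries, and Kratsios et al. (2026) prove universality of an arbitrage-free neural operator. Our concern is instead the smallest size that a spline representation can have.

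Section 2 fixes the notation. Section 3 compares the two kinds of mesh, Section 4 studies the cost of the constraints, and Section 5 treats estimation. Section 6 lists open points. The longer proofs are in the Appendices.

## 2. Arbitrage-free surfaces and knot meshes

### 2.1. No-arbitrage conditions

As in FH, prices are normalized by the forward, $x$ is forward moneyness and $y$ is time-to-maturity. We use their moneyness range and rescale maturity, so that the domain is $D=[0,2]\times[0,1]$.

Let $\mathcal C$ be the set of convex functions $g:[0,2]\to[0,1]$ with $g(0)=1$ and all difference quotients in $[-1,0]$. Let $\mathcal A$ be the set of continuous functions $z$ on $D$ that are nondecreasing in $y$ and have all slices $z(\cdot,y)$ in $\mathcal C$. These are the constraints of FH, including the boundary value from their Section 4.4. We call the members of $\mathcal A$ arbitrage-free.

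### 2.2. Meshes and their size

A *mesh* is a finite cover of $D$ by closed axis-parallel rectangles, its *cells*, that do not overlap. Here and below, sets overlap if their interiors meet. The corners of the cells are the *vertices*. A *tensor mesh* is a product of two univariate partitions.

Fix degrees $p_1,p_2\ge1$. A *local spline* is a function that, inside each cell of some mesh, is a polynomial of degree at most $p_1$ in $x$ and at most $p_2$ in $y$. It need not be continuous.

For $z\in\mathcal A$ and $1\le q\le\infty$, consider all $s$ with $\|s-z\|_{L_q(D)}\le\varepsilon$. We define:

- $N_q(z,\varepsilon)$, the least number of cells of a local spline $s$;
- $N_q^{\mathcal A}(z,\varepsilon)$, the same with $s\in\mathcal A$;
- $J_q(z,\varepsilon)$, the least number of cells of a local spline $s$ on a tensor mesh;
- $J_q^{\mathcal A}(z,\varepsilon)$, the least number of coefficients of a TP B-spline $s\in\mathcal A$ that has simple interior knots and satisfies FH's control net conditions.

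The control net conditions say that the coefficients, placed at the Greville sites, lie in $[0,1]$, have nondecreasing slopes in $[-1,0]$ along $x$, and are nondecreasing along $y$. The spline inherits these properties (FH, Propositions 4.1 and 4.2 and Corollary 4.5). Clearly $N_q\le N_q^{\mathcal A}$ and $J_q\le J_q^{\mathcal A}$.

Unless stated otherwise, the positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $p_1,p_2$ and $q$.

## 3. Static versus locally adaptive knots

**Theorem 3.1.** *Let $p_1,p_2\ge1$ and $1\le q\le\infty$. Put $\gamma_q=\frac q{q+1}+\frac{3q}{2q+1}$, with $\gamma_\infty=5/2$. As $\varepsilon\to0$,*

$$
\sup_{z\in\mathcal A}J_q(z,\varepsilon)\asymp\sup_{z\in\mathcal A}J_q^{\mathcal A}(z,\varepsilon)\asymp\varepsilon^{-\gamma_q},\tag{1}
$$

$$
\sup_{z\in\mathcal A}N_q(z,\varepsilon)\asymp\sup_{z\in\mathcal A}N_q^{\mathcal A}(z,\varepsilon)\asymp\varepsilon^{-3/2}.\tag{2}
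$$

**Proof.** See Appendix A. ■

Since $\gamma_1=3/2$ and $\gamma_q$ is strictly increasing, local adaptation improves the worst-case order exactly when $q>1$. For least squares, $\gamma_2=28/15$.

By (1), FH's splines already have the best worst-case order among tensor products. Higher degrees, weaker shape conditions and better knot search cannot improve it. The two terms of $\gamma_q$ have separate causes. A kink that moves with maturity forces a fine strike grid. Small price increases that occur at one strike after another force a fine maturity grid.

**Remark 3.2.** We attain (2) with continuous, piecewise bilinear splines. Extend such a spline affinely in $x$ and constantly in $y$. Then take $p_1-1$ centered moving averages in $x$ and $p_2-1$ in $y$, with a sufficiently small window. This preserves membership in $\mathcal A$. It replaces each cell side by a bounded number of parallel segments, which cross only near vertices. Hence (2) is also attained by splines as smooth as those of FH.

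## 4. The cost of the no-arbitrage constraints

Theorem 3.1 concerns the worst case. A particular surface may need far fewer cells, and an adaptive method should benefit from this.

### 4.1. Splines that are linear in time-to-maturity

**Theorem 4.1.** *Let $p_1\ge1$ and $p_2=1$. For every $z\in\mathcal A$ and every $\varepsilon>0$,*

$$
N_\infty^{\mathcal A}(z,27\varepsilon)\le C\,N_\infty(z,\varepsilon),
$$

*where $C$ depends only on $p_1$.*

We restore the strike constraints first and the calendar constraint second. In both propositions, $z\in\mathcal A$ and the degrees are $(p_1,1)$.

**Proposition 4.2.** *If $N_\infty(z,\varepsilon)=N$, there is a continuous local spline $f$ with $O(N)$ cells, with all slices in $\mathcal C$, and with $\|f-z\|_\infty\le9\varepsilon$.*

**Proof.** See Appendix B. ■

**Proposition 4.3.** *Let $f$ be a continuous local spline with $N$ cells and all slices in $\mathcal C$. If $\|f-z\|_\infty\le\delta$ with $\delta>0$, there is a local spline $u\in\mathcal A$ with $O(N)$ cells and $\|u-z\|_\infty\le3\delta$.*

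**Proof.** See Appendix C. ■

Theorem 4.1 follows by taking $\delta=9\varepsilon$.

Both steps can be read in terms of option spreads. In the first, strikes are grouped into blocks whose butterfly spreads cost several times $\varepsilon$. Such a block can absorb the errors of its neighbors, so knots do not propagate beyond it. The main work is to show that the grouping changes only $O(N)$ times. In the second step, prices are held fixed and are raised to $f$ only near vertices and cell sides, or where they lag by more than $\delta$. Each increase of the last kind uses up a fixed amount of the total variation of the lag.

### 4.2. Higher degrees

The following examples use a polynomial with a shallow dip, a device familiar from univariate counterexamples; see Shvedov (1981). Here the dip runs along a curve.

**Theorem 4.4.** *Let $p_1,p_2\ge2$, $\rho\ge1$ and $\Lambda=4p_2^2(\rho+1)$. For each $0<\varepsilon<1/10$ there is $z\in\mathcal A$ with*

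$$
N_\infty(z,\varepsilon)\le2,\qquad N_\infty^{\mathcal A}(z,\rho\varepsilon)\ge\frac{\log(1/\varepsilon)}{2\log(1+\Lambda)}.
$$

*If $p_1,p_2\ge3$, the lower bound can be replaced by $\varepsilon^{-1/3}/\Lambda$.*

**Proof.** Write $\xi=2-x$. Let $\phi(\xi,y)\ge0$ be continuously differentiable on $[0,1]^2$, nondecreasing in both variables and convex in $\xi$. Suppose that $\phi+\partial_\xi\phi\le1$ at $\xi=1$. Set

$$
z=\phi(2-x,y)\ \text{ for }x\ge1,\qquad z=1-x+x\phi(1,y)\ \text{ for }x\le1.
$$

Then $z\in\mathcal A$. If $|\phi-P|\le\varepsilon$ for a polynomial $P$ of degrees at most $(p_1,p_2)$, then $N_\infty(z,\varepsilon)\le2$.

Let $s\in\mathcal A$ be a local spline within $\rho\varepsilon$ of $z$. Consider a point with $\xi\le1$ in a cell of height $h$. Apply Markov's inequality to $s-P$ on the vertical segment of the cell through that point. Since $\partial_ys\ge0$, we obtain

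$$
-\partial_yP\le 2p_2^2(\rho+1)\varepsilon/h=\Lambda\varepsilon/(2h).\tag{3}
$$

For the first claim, take

$$
\phi=\tfrac14\big((\xi y-2\sqrt\varepsilon)^+\big)^2,\qquad P=\tfrac14(\xi y-2\sqrt\varepsilon)^2.
$$

On the arc $\xi y=\sqrt\varepsilon$, $\sqrt\varepsilon\le y\le1$, we have $\partial_yP=-\varepsilon/(2y)$. Thus (3) gives $h\le\Lambda y$. The ordinates of the arc points in one cell therefore differ by a factor of at most $1+\Lambda$. Covering the arc requires the stated number of cells.

For the second claim, put $\eta=(10\varepsilon)^{1/3}$ and

$$
\psi(t)=\int_0^t3(r^2-\eta^2)^+dr,\qquad \phi=\tfrac1{20}\big(\psi(y-\xi)+3\xi^2+3\xi+1\big).
$$

On $[-1,1]$ we have $|\psi|\le1$, $0\le\psi'\le3$ and $\psi''\ge-6$ almost everywhere, so $\phi$ meets the requirements. Obtain $P$ by replacing $\psi(t)$ with $t^3-3\eta^2t$. Then $|\phi-P|\le2\eta^3/20=\varepsilon$. On the diagonal $\xi=y$ we have $\partial_yP=-3\eta^2/20$. By (3), each cell meeting the diagonal has height at most $\Lambda\eta/3\le\Lambda\varepsilon^{1/3}$. ■

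Among degrees $p_1\ge p_2$, the constraints therefore have a constant-factor cost in the uniform norm if and only if $p_2=1$.

## 5. Consequences for estimation

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge2$ and regression function $z_0\in\mathcal A$. Assume that $|Z_i|\le B$ for some $B\ge1$, and that the design density on $D$ is bounded away from zero and infinity. Constants may now also depend on these bounds.

For degrees $(p_1,1)$, let $\mathcal S_K$ be the set of local splines in $\mathcal A$ with at most $K$ cells. It is totally bounded in $L_2(D)$, since its members are bounded and monotone in each variable. Let $\hat z_K$ be the least squares estimator over a fixed finite $n^{-1/2}$-net contained in $\mathcal S_K$. The net only ensures that a minimizer exists.

**Corollary 5.1.** *Under these assumptions the following hold.*

*(i) Let $C$ be the constant of Theorem 4.1. If $K\ge C\,N_\infty(z_0,\varepsilon)$, then*

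$$
\mathrm E\|\hat z_K-z_0\|_2^2=O\big(\varepsilon^2+n^{-1}K\log(2K)\log n\big).
$$

*(ii) For $K\asymp(n/\log^2n)^{3/7}$, this risk is $O\big((\log^2n/n)^{4/7}\big)$ uniformly over $\mathcal A$.*

*(iii) Every TP spline estimator of fixed degrees with at most $J_n$ coefficients has maximal risk at least $cJ_n^{-15/14}$ over $\mathcal A$, however its knots and coefficients depend on the data.*

**Proof.** We use Theorem 11.5 of Györfi et al. (2002). Let the responses and a class of functions be bounded by $B$, and let the subgraphs of the class have VC dimension $V\ge1$. The theorem bounds the risk of least squares, in $L_2$ of the design law, by twice the squared approximation error plus $O(V\log n/n)$.

A subgraph from $\mathcal S_K$ is a union of $K$ polynomial subgraphs, each restricted to a rectangle. Such sets pick out at most $(v+1)^{O(K)}$ subsets of $v$ points, so $V=O(K\log(2K))$. Theorem 4.1 now gives (i), and (2) gives (ii). By (1), some $z_0\in\mathcal A$ has distance at least $cJ_n^{-15/28}$ from all TP splines with at most $J_n$ coefficients. This gives (iii). ■

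The benchmark in (i) involves no shape or continuity constraints. By (iii), matching the rate in (ii) takes at least $n^{8/15}$ TP coefficients instead of $n^{3/7}$ cells, up to logarithms. Under FH's growth condition $J_n^2/n\to0$, it cannot be matched at all. These statements concern the whole of $\mathcal A$, whereas FH assume a smooth surface.

## 6. Concluding remarks

Locally adaptive meshes reduce the worst-case size of an arbitrage-free spline by a power of the accuracy in every $L_q$ with $q>1$. With pieces linear in maturity, they also retain the whole unconstrained gain for each surface in the uniform norm, up to constants.

We have not settled the case $p_1=1<p_2$, nor the analogue of Theorem 4.1 for $q<\infty$. The splines of that theorem are only guaranteed to be continuous, so their state-price measures may have atoms. Its constant is large and has not been optimized. Finally, $\hat z_K$ searches over meshes, and we do not provide an efficient algorithm for it.

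## Appendix A. Worst-case bounds

### A.1. Two facts about meshes

**Lemma A.1.** *Suppose the interior of a rectangle $R\subset D$ contains no vertex. Then either all cells overlapping $R$ span its height, or all span its width. The first case holds if a vertical cell side meets the interior of $R$.*

**Proof.** An overlapping cell that spans neither has a corner inside $R$. A cell spanning the height and a different cell spanning the width would overlap. A cell with a vertical side meeting the interior of $R$ does not span the width. ■

**Lemma A.2.** *Let $u$ be continuous on $D$, and let $u(\cdot,0)$ consist of $k_0$ polynomial pieces of degree at most $p_1$. Let $R_1,\dots,R_k$ be non-overlapping rectangles. Suppose that $u$ is locally constant in $y$ outside them, is affine in $y$ on each, and is one polynomial of degree at most $p_1$ on the top side of each. Then $u$ is a local spline of degrees $(p_1,1)$ with at most $2(k_0+3k)$ cells.*

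**Proof.** Open a vertical column above each initial piece, and process the rectangles by increasing bottom ordinate. At the bottom of $R_i$, close the columns that run into it. Reopen the at most two parts that extend beyond its sides, and open a new column on its top.

This creates at most $k_0+3k$ columns, on each of which $u$ is a polynomial in $x$. Cut $R_i$ vertically into one cell for each column that it closed. On these cells $u$ is a polynomial, and each column is closed at most once. ■

### A.2. A potential for increasing call-price functions

For $g\in\mathcal C$ put

$$
\Gamma(g)=\int_0^2g(x)\,dx+\int_{-2}^1\min_{0\le x\le 2}\{g(x)-\sigma x\}\,d\sigma .
$$

Both terms are monotone in $g$ and continuous in the uniform norm. The range of $\Gamma$ has length at most 5. The idea of combining a primal and a dual area comes from polytope approximation; see Arya et al. (2012).

**Lemma A.3.** *If $f\le g$ belong to $\mathcal C$, then $\Gamma(g)-\Gamma(f)\ge\frac12\|g-f\|_\infty^{3/2}$.*

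**Proof.** Let $g-f$ attain its maximum $d\in(0,1]$ at $x_0$. Let $\ell$ be a supporting line of $g$ at $x_0$ with slope $\sigma_0\in[-1,0]$. Let $w>0$ be the length of the interval $\{\ell-f\ge d/2\}$. The first term of $\Gamma$ increases by at least $wd/2$.

By concavity, $\ell-f\le d-d|x-x_0|/(2w)$ when $|x-x_0|>w$. For $|\eta|\le\min\{1,d/(4w)\}$, put $L=\ell+\eta(x-x_0)$. Then $g-L\ge-d/2$ everywhere. For $|x-x_0|\le2w$ this follows from $g\ge\ell$, and otherwise from $g\ge f$. On the other hand, $(f-L)(x_0)=-d$.

Thus the second integrand increases by at least $d/2$ at $\sigma=\sigma_0+\eta$. The total increase is at least

$$
wd/2+d\min\{1,d/(4w)\}\ge d^{3/2}/2.\qquad ■
$$

### A.3. Upper bounds in Theorem 3.1

Given $z\in\mathcal A$ and $0<\delta<1$, choose $O(\delta^{-3})$ ordinates $0=y_0<y_1<\dots$, ending at 1, between which $\Gamma(z(\cdot,y))$ increases by at most $\delta^3$. By Lemma A.3, the increments $\Delta_k=z(\cdot,y_k)-z(\cdot,y_{k-1})$ satisfy

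$$
\|\Delta_k\|_1\le\delta^3,\qquad\|\Delta_k\|_\infty\le2\delta^2,\qquad\|\Delta_k\|_q\le2\delta^{2+1/q}.
$$

*Tensor products.* Use these maturity knots and equidistant strike knots of spacing $h$. Take the values of $z$ at the Greville sites as coefficients. The control net conditions hold, and the spline equals 1 at $x=0$.

This spline is $V_xV_yz$, where $V_x$ and $V_y$ are Schoenberg's operators. They are local averages that reproduce affine functions (de Boor, 2001). For fixed $y$, the error $|V_yz-z|$ is bounded by a sum of at most $2p_2+1$ increments $\Delta_k$.

The slices $g$ of $V_yz$ lie in $\mathcal C$. With $r=(p_1+1)h$, and $g'$ extended by constants,

$$
0\le V_xg(x)-g(x)\le r\{g'(x+r)-g'(x-r)\}.
$$

The right side is at most $r$ and has integral at most $2r^2$. Hence the total $L_q$-error is $O(h^{1+1/q}+\delta^{2+1/q})$, with $O(h^{-1}\delta^{-3})$ coefficients. Making both error terms a small multiple of $\varepsilon$ gives the upper bound in (1).

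*Local meshes.* Take $\delta^2=\varepsilon/4$ and start from $g=(1-x)^+$. At stage $k=0,1,\dots$, repeat the following. While $z(x,y_k)-g(x)>\varepsilon/2$ at some $x$, replace $g$ by its maximum with a supporting line of $z(\cdot,y_k)$ at $x$ having slope in $[-1,0]$. Call the result $g_k$.

All these functions lie in $\mathcal C$. By Lemma A.3, only $O(\varepsilon^{-3/2})$ lines are added over all stages. Interpolating the $g_k$ linearly in $y$ gives $s\in\mathcal A$ with $\|s-z\|_\infty\le\varepsilon$.

Apply Lemma A.2 to the rectangles $I\times[y_{k-1},y_k]$, where $I$ is a linear piece of $g_k$ on a line added at stage $k\ge1$. This gives $O(\varepsilon^{-3/2})$ cells and proves the upper bound in (2) for all $q$.

### A.4. Lower bounds in Theorem 3.1

Suppose that a function $\phi$ on an interval $I$ agrees with affine functions $\lambda_1,\lambda_2$ on two subintervals, each of length at least $|I|/4$. For every polynomial $P$ of degree at most $\max(p_1,p_2)$, equivalence of norms applied to $P-\lambda_1$ and $P-\lambda_2$ gives

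$$
\|\phi-P\|_{L_q(I)}\ge c|I|^{1/q}\max_I|\lambda_1-\lambda_2|.\tag{4}
$$

*The surface.* Let $k\ge2$, $h=1/(20k)$ and $x_i=1+ih$ for $i=1,\dots,k$. Define the lines

$$
\ell_i(x)=\tfrac1{10}-\tfrac12(x-1)+(x-1)^2-(x-x_i)^2 .
$$

Divide $[0,1/3]$ into $k^3$ equal slots, assigned cyclically to $i=1,\dots,k$. Let $a_i(y)$ start at zero, rise linearly by $h^2/2$ in the second half of each of its own slots, and be constant otherwise. Then $0\le a_i\le1/800$ and $|a_i-a_j|\le h^2/2$. With $\beta(y)=\max\{1,(1+3y)/2\}$, set

$$
z(x,y)=\max\Big\{\big(1-x/\beta(y)\big)^+,\ \max_i\big(\ell_i(x)+a_i(y)\big)\Big\}.
$$

The lines $\ell_i+a_i$ have slopes in $[-1/2,-2/5]$. They are below 1 at $x=0$ and negative at $x=3/2$. Hence $z\in\mathcal A$, and $z=(1-x/\beta(y))^+$ for $y\ge2/3$.

On $W_i=[x_i-h/4,x_i+h/4]$ we have $x>1$, $\ell_i>0$ and $\ell_i-\ell_j\ge h^2/2$ for $j\ne i$. Therefore

$$
z(x,y)=\ell_i(x)+a_i(y)\quad\text{on }W_i\times[0,1/3].\tag{5}
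$$

*Tensor products.* With fewer than $k^3/2$ maturity intervals, at least half the slots have no knot inside. On each such slot apply (4) in $y$, for $x$ in the corresponding $W_i$. Summing gives an $L_q$-error of at least $ch^{2+1/q}$. Choose $k$ maximal such that this exceeds $\varepsilon$. Then accuracy $\varepsilon$ needs at least $c\varepsilon^{-3q/(2q+1)}$ maturity intervals.

Next, $m$ strike intervals cut $[3/2,2]$ into at most $m$ pieces, of lengths $b_j$. The kink $\beta(y)$ lies in the middle third of piece $j$ for a set of $y$ of measure $2b_j/9$. For those $y$, (4) bounds the error on that piece below by $cb_j^{1+1/q}$. The total error is at least

$$
c\Big(\sum_jb_j^{q+2}\Big)^{1/q}\ge c'm^{-1-1/q},
$$

with the usual reading for $q=\infty$. Thus $m\ge c\varepsilon^{-q/(q+1)}$. Both bounds hold for the same surface, and their product proves (1).

*Local meshes.* For each odd $i<k$ and each slot of $i$ other than its first and last, form the box $[x_i-h/4,x_{i+1}+h/4]\times T$. Here $T$ is concentric with the slot and $k$ times as long. There are $\asymp k^3$ such boxes. They do not overlap, and each has area $\asymp k^{-3}$.

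If a mesh has fewer than $ck^3$ cells, with $c$ small, at least half the boxes have no vertex inside. Apply Lemma A.1 to such a box. If the cells span its height, use (4) and (5) in $y$: the function $a_i$ takes constant values differing by $h^2/2$ on the first and last quarters of $T$. If the cells span its width, use them in $x$: the slopes on $W_i$ and $W_{i+1}$ differ by $2h$.

In both cases the mean absolute error on the box is at least $ch^2$. So the $L_1$-error, and hence every $L_q$-error, is at least $ck^{-2}$. Taking $k$ a small multiple of $\varepsilon^{-1/2}$ proves (2). ■

## Appendix B. Proof of Proposition 4.2

Fix a mesh with $N$ cells such that, on each closed cell, $z$ is within $\varepsilon$ of a polynomial of degrees $(p_1,1)$. Vertices and sides refer to this mesh. There are at most $4N$ vertices.

### B.1. Butterfly spreads

For $I=[a,b]$ define the butterfly price

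$$
G(I,y)=\tfrac12\{z(a,y)+z(b,y)\}-z\big(\tfrac{a+b}2,y\big).
$$

It equals $\frac12\int_I\operatorname{dist}(x,\partial I)\,\mu(dx)$, where the measure $\mu$ is the second derivative of the slice. Hence it is nonnegative and increases with $I$. By convexity, the chord over $I$ exceeds the slice by at most $2G(I,y)$.

Call a rectangle $H\times[y_0,y_1]$ *rising* if:

- its interior contains no vertex;
- $G(H,y_0)\le\varepsilon$;
- $H$ contains three non-overlapping intervals $U$ such that $G(U,y_1)>6\varepsilon$ and a vertical side meets the interior of $U\times[y_0,y_1]$.

Define *falling* rectangles by exchanging top and bottom.

**Lemma B.1.** *A non-overlapping family of rising rectangles has at most $4N$ members. The same holds for falling rectangles.*

**Proof.** We do not use monotonicity in $y$, so it suffices to treat a finite family of rising rectangles.

For each of the intervals $U$, let $v(U)$ be a lowest vertex in $\operatorname{int}U\times(y_0,1]$, and let $y_U\ge y_1$ be its ordinate. It exists because the vertical side has an upper end. By Lemma A.1, $G(U,\cdot)$ is within $2\varepsilon$ of an affine function on $[y_0,y_U]$. That function is at most $3\varepsilon$ at $y_0$ and exceeds $4\varepsilon$ at $y_1$. Hence

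$$
G(U,y)>2\varepsilon\quad\text{for }y_1\le y\le y_U.\tag{6}
$$

Process the rectangles by increasing top ordinate, maintaining a list of non-overlapping intervals. For $H\times[y_0,y_1]$, remove all listed intervals that overlap $H$, and add its three intervals.

At most two of the removed intervals are not contained in $H$. Call these *lost*. Any other removed interval $U$ has $G(U,y_0)\le\varepsilon$. It stems from a rectangle with top at most $y_0$, since the rectangles do not overlap. Thus (6) gives $y_U<y_0$, whereas every interval $U'$ added now or later has $y_{U'}\ge y_1$.

Two intervals with the same vertex overlap, so the earlier one has been removed by the time the later one is added. By the preceding paragraph it was lost. Hence $v$ is injective on intervals that are never lost. A family of $k$ rectangles produces at least $3k-2k$ of these, so $k\le4N$. ■

### B.2. A tiling

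**Lemma B.2.** *$D$ can be divided into $O(N)$ rectangular tiles $I\times T$ with the following properties.*

*(T1) For each $y\in T$ there is a function $Q$ on $I$, with $O(1)$ polynomial pieces of degree at most $p_1$, such that $2\varepsilon\le Q-z(\cdot,y)\le6\varepsilon$.*

*(T2) For each $x\in I$, the function $z(x,\cdot)$ is within $2\varepsilon$ of its linear interpolant on any subinterval of $T$.*

*(T3) Either $I=[0,2]$, or $G(I,y)\ge5\varepsilon$ for all $y\in T$.*

**Proof.** The splitting and merging below is modeled on multiversion B-trees (Becker et al., 1996).

*Step 1: Marked intervals.* Choose $0=t_0<\dots<t_L=1$, including all ordinates of vertices, such that consecutive slices of $z$ differ by at most $\varepsilon$. Within the strip $[t_{j-1},t_j]$, each $G(I,\cdot)$ then varies by at most $\varepsilon$. Let $E_j$ be the set of abscissae of vertical sides crossing this strip. At step $j$, an interval $I$ is

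- *marked* if $G(I,t_j)>6\varepsilon$ and $E_j$ meets $\operatorname{int}I$;
- *slack* if $G(I,t_j)\le\varepsilon$ or $E_j$ misses $\operatorname{int}I$.

An interval containing a marked one is marked. Let $\kappa_j(I)$ be the largest number of non-overlapping marked subintervals of $I$. For adjacent intervals, $\kappa_j$ of the union equals the sum of their values or exceeds it by one.

With $A=24$, we claim that

$$
I\text{ can be cut into at most }A(2\kappa_j(I)+1)\text{ slack intervals.}\tag{7}
$$

Cut $I$ into the fewest unmarked intervals. The union of two neighbors is marked, so there are at most $2\kappa_j(I)+1$. On one that is not slack, the chord minus the slice is concave with values in $[0,12\varepsilon]$. Cut each of its two monotone branches into at most 12 parts of oscillation at most $\varepsilon$. These parts are slack, which proves (7).

*Step 2: Blocks.* Put $m=3A$ and $M=12Am$. We maintain a partition of $[0,2]$ into *blocks*. A block $I$ *fails* at step $j$ if $\kappa_j(I)>M$, or if $\kappa_j(I)=0$ and $I\ne[0,2]$.

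To *rebuild* an interval $I^*$ with $\kappa_j(I^*)\ge m$, cut it into $\lfloor\kappa_j(I^*)/m\rfloor$ new blocks, each containing $m$ non-overlapping marked intervals. Each new block has $m\le\kappa_j<2m$. If $I^*=[0,2]$ and $\kappa_j(I^*)<m$, make it a single new block.

At step 1, rebuild $[0,2]$, which creates at most $N$ blocks. At each later step, repeat the following while some block fails. Unite it with neighboring blocks, one at a time, until the union has $\kappa_j\ge m$ or equals $[0,2]$. Then rebuild the union. New blocks do not fail at the step of their creation, so this terminates.

A union contains at most $m$ blocks that do not fail, each with $\kappa_j\le M$. Hence the total number of blocks created is at most

$$
N+C\sum(1+\kappa_j(I)),\tag{8}
$$

where the sum runs over failing blocks $I$, with $j$ the step of failure.

*Step 3: Counting failures.* Let $I$ be created at step $i$ and fail at step $j>i$. Let $\nu(I)$ be the number of vertices in $\operatorname{int}I\times(t_{i-1},t_{j-1}]$. These sets are disjoint for different blocks, so $\sum\nu(I)\le4N$.

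Apply (7) at step $j-1$, and cut further at the abscissae of those vertices. All resulting intervals are unmarked at step $j$. Thus $\kappa_j(I)\le A(2M+1)+\nu(I)$. To show that (8) is $O(N)$, it remains to count failures with $\nu(I)=0$.

In that case $\operatorname{int}I\times(t_{i-1},t_j)$ contains no vertex, so $E_i$ and $E_j$ agree inside $I$. There are two possibilities.

If $\kappa_j(I)>M$, use (7) to cut $I$ into $r\le M/3$ intervals that are slack at step $i$. Each cut point lies inside at most one member of a non-overlapping family. So one of these intervals, $H$, contains three non-overlapping intervals marked at step $j$. Since $E_i$ meets $\operatorname{int}H$, slackness gives $G(H,t_i)\le\varepsilon$. Hence $H\times[t_i,t_j]$ is rising.

If $\kappa_j(I)=0$, then $\kappa_i(I)\ge m$, and $I$ can be cut into at most $m/3$ intervals that are slack at step $j$. The same argument gives a falling rectangle $H\times[t_i,t_j]$.

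The rectangles obtained from different blocks do not overlap. By Lemma B.1 there are at most $8N$ of them. So $O(N)$ blocks are created.

*Step 4: Tiles.* To each block assign the part of those strips $j$ for which it is present at the end of step $j$. These rectangles tile $D$. Cut each horizontally through every vertex lying on it, including its vertical boundary. A vertex cuts at most two rectangles, so this gives $O(N)$ tiles.

A block other than $[0,2]$ is marked in each of its strips. This gives (T3) and, by Lemma A.1, (T2). In a tile of full width, every overlapping cell spans the height, so (T2) holds again.

For (T1), apply (7) in a strip of the tile that contains $y$. If a slack interval has no point of $E_j$ inside, let $Q$ be the polynomial of its cell plus $3\varepsilon$. Otherwise its butterfly price at $y$ is at most $2\varepsilon$, and we let $Q$ be the chord plus $2\varepsilon$. ■

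### B.3. Gluing the tiles

A *junction* is a segment $\{a\}\times[y_0,y_1]$ of positive length that is the intersection of two tiles, or is a vertical tile side on $\partial D$. Its lower end is a tile corner, so there are $O(N)$ junctions.

For each junction, take supporting lines at $a$ of the slices at $y_0$ and $y_1$. Choose $1-x$ if $a=0$, and horizontal lines if $a=2$. Let $\ell_a(x,y)$ interpolate these lines linearly in $y$. By (T2), on an adjacent tile and for $y\in[y_0,y_1]$,

$$
\ell_a\le z+2\varepsilon,\qquad \ell_a(a,y)\ge z(a,y)-2\varepsilon.\tag{9}
$$

Let $b$ be the opposite end of the tile. At $b$, a supporting line taken at $a$ lies at least $2G$ below the slice. Unless the tile has full width, (T2) and (T3) therefore give

$$
\ell_a(b,y)\le z(b,y)-8\varepsilon.\tag{10}
$$

Cut each tile horizontally at the ends of its junctions. This leaves $O(N)$ rectangles. Let $[a,b]\times T$ be one of them, with junction functions $\ell_a,\ell_b$, and let $y$ be an end of $T$. Define

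$$
\Phi(a)=\ell_a(a,y),\qquad\Phi(b)=\ell_b(b,y),\qquad\Phi=Q\ \text{ on }(a,b),
$$

with $Q$ from (T1), taking the smaller value at each jump. By (9), $\Phi$ is lower semicontinuous. Its greatest convex minorant $f(\cdot,y)$ is therefore continuous and equals $\Phi$ at $a$ and $b$.

By (9) and (10), the functions $\ell_a$, $\ell_b$ and $z-2\varepsilon$ are convex minorants of $\Phi$. For a tile of full width, use $\ell_0(2,y)=-1$ and $0\le\ell_2\le1$ in place of (10). Consequently,

$$
f\ge\max(\ell_a,\ell_b),\qquad -2\varepsilon\le f-z\le6\varepsilon .
$$

Moreover, $f(\cdot,y)$ has $O(1)$ polynomial pieces. To see this, cut $Q$ into $O(1)$ arcs that are convex or strictly concave. The contact set $\{f=\Phi\}$ meets the interior of a convex arc in an interval, and misses the interior of a strictly concave arc. Off the contact set, $f$ is locally affine.

Now interpolate $f$ linearly between the two ends of $T$. This gives $O(1)$ cells per rectangle, and $|f-z|\le8\varepsilon$ by (T2). At each junction, $f=\ell_a$ from both sides and $f\ge\ell_a$ nearby. Hence the slices are continuous and convex. The choice of lines at $0$ and $2$ places them in $\mathcal C$. At ordinates of horizontal cell sides, this holds for both one-sided limits.

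It remains to remove the jumps at these ordinates $t\in(0,1)$. For small $\eta>0$, replace $f$ on $[t-\eta,t]$ by the linear interpolant of $f(\cdot,t-\eta)$ and $f(\cdot,t+)$. The slices stay in $\mathcal C$, and the error stays at most $9\varepsilon$. Cells that continue across $t$ are unaffected. The number of new cells is at most the number that end or begin at $t$, so the total remains $O(N)$. ■

## Appendix C. Proof of Proposition 4.3

Cells and vertices now refer to the mesh of $f$. Since $z$ is nondecreasing in $y$,

$$
f(x,y)-f(x,y')\ge-2\delta\quad\text{for }y'\le y.\tag{11}
$$

We use the fact that a continuous function with a local supporting line at every interior point is convex.

### C.1. Construction

Set $u(\cdot,0)=f(\cdot,0)$ and process the cells by increasing bottom ordinate. Consider a cell with base $[a,b]\times\{y_0\}$, on which $u$ is already defined. Cut the cell horizontally where the affine functions $f(a,\cdot)$ and $f(b,\cdot)$ cross the levels $u(a,y_0)$ and $u(b,y_0)$, respectively. This gives at most three *phases*. The *nodes* of a phase are $a$, $b$ and the abscissae of the vertices on its top side.

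For a phase $[a,b]\times[t,t']$, put $v=u(\cdot,t)$ and $g=f(\cdot,t')$. The set $\{x\in[a,b]:g>v\}$ has finitely many components. *Select* a component if its closure contains a node, or if $g-v>\delta$ somewhere on it. Let $w=g$ on the selected components and $w=v$ elsewhere. On the phase, let $u$ interpolate linearly from $v$ to $w$.

The function $w$ is continuous and $w\ge v$, so $u$ is nondecreasing in $y$. If $v$ is convex, so is $w$, because at an interior endpoint of a selected component a supporting line of $v$ also supports $w$.

We have $g-w\le\delta$, and each value $w(x)$ equals $f(x,y')$ for some $y'\le t'$. By (11),

$$
-2\delta\le f-u\le\delta\tag{12}
$$

on the top of every phase. Each bottom lies on $y=0$ or is covered by tops, so (12) holds everywhere by linearity. Hence $\|u-z\|_\infty\le3\delta$.

### C.2. The pieces fit together

By construction, $w\ge g$ near every node. The corners of a cell's base are nodes of the phases directly beneath that base. Hence, within each cell and for every $y$, we have $u(\cdot,y)\ge f(\cdot,y)$ near both ends. On the sides of the cell, the choice of phases gives $u(a,y)=\max\{u(a,y_0),f(a,y)\}$, and likewise at $b$.

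Let $\tau<\tau'$ be consecutive ordinates of vertices, and assume inductively that $u(\cdot,\tau)\in\mathcal C$. Consider a vertical side crossing this strip, at abscissa $a$. Since $f(a,\cdot)$ is affine on the cell and $u(a,y_0)\ge f(a,y_0)$, the last formula becomes

$$
u(a,y)=\max\{u(a,\tau),f(a,y)\},\qquad\tau\le y\le\tau'.
$$

This is the same for both adjacent cells, so $u$ is continuous on the strip.

Near $a$, the slice $u(\cdot,y)$ dominates both $u(\cdot,\tau)$ and $f(\cdot,y)$, and it equals one of them at $a$. Both belong to $\mathcal C$. Thus the slice has a local supporting line at each interior $a$, and is convex. The same comparison at $a=2$ shows that it has a local minimum there, so it is nonincreasing. Finally, $u(0,y)=1$ and $u(\cdot,y)\ge u(\cdot,\tau)\ge(1-x)^+$. Hence $u(\cdot,y)\in\mathcal C$. By induction, $u\in\mathcal A$.

### C.3. Counting cells

There are at most $3N$ phases and $O(N)$ nodes. So $O(N)$ selected components have a node in their closure.

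Suppose a phase has $k$ further selected components. On each of these, $g-v$ vanishes at both ends and exceeds $\delta$ in between. Put $e=f(\cdot,t)-v$ and $\Delta=g-f(\cdot,t)$. Since $e\ge-2\delta$,

$$
\varphi:=\min(g-v,\delta)=\min\big(e+\min(\Delta,3\delta),\ \delta\big).
$$

The polynomial $\Delta$ has at most $p_1$ monotone branches, and $\Delta\ge-2\delta$ by (11). Writing $\operatorname{Var}$ for total variation on $[a,b]$, we get $\operatorname{Var}\varphi\le\operatorname{Var}e+5p_1\delta$.

The function $g-w$ arises from $\varphi$ by setting it to zero on the selected components. This never increases the variation, and it removes at least $2\delta$ on each of the $k$ components. Therefore

$$
2\delta k\le\operatorname{Var}(f-u)(\cdot,t)-\operatorname{Var}(f-u)(\cdot,t')+5p_1\delta .
$$

Sum this over all phases. At each ordinate in $(0,1)$, the bottoms and the tops of phases cover the same intervals, so their variations cancel. At $y=0$ we have $f-u=0$, and the terms at $y=1$ are nonpositive. Hence $\sum k\le15p_1N/2$.

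There are thus $O(N)$ selected components in total. Apply Lemma A.2 to the rectangles formed by their closures and the maturity intervals of their phases. It shows that $u$ is a local spline with $O(N)$ cells. ■
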